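\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\vx{{\bm x}} \def\vy{{\bm y}} \def\vz{{\bm z}} \def\vu{{\bm u}}
\def\vv{{\bm v}} \def\vw{{\bm w}} \def\ve{{\bm e}} \def\vzero{{\bm 0}}
\def\mI{{\bm I}} \def\mH{{\bm H}}
\def\sR{{\mathbb R}} \def\sX{{\mathbb X}} \def\sB{{\mathbb B}} \def\sZ{{\mathbb Z}}
\def\sT{{\mathbb T}} \def\sS{{\mathbb S}} \def\sU{{\mathbb U}} \def\sM{{\mathbb M}}
\def\cF{{\mathcal F}} \def\cG{{\mathcal G}} \def\cA{{\mathcal A}} \def\cB{{\mathcal B}}
\def\cQ{{\mathcal Q}} \def\cV{{\mathcal V}} \def\cT{{\mathcal T}}
\def\dd{{\mathsf d}}
\DeclareMathOperator{\Lip}{Lip}
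\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mar}{mar}
\allowdisplaybreaks

\title[Optimal Test-Time Scaling of Implicit Models]{Optimal Test-Time Scaling of Implicit Models: Continuous Equilibria and Dimension-Free Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An implicit model answers a query by iterating one operator toward a fixed point. Liu, Ding, Osher and Yin proved that the fixed-point maps of regular operators are exactly the locally Lipschitz maps. Their theorem does not say how many iterations a target needs, and it excludes targets as simple as $\sqrt x$ on $[0,1]$.

We prove a quantitative characterization. For any target and any $L>0$, we construct one operator that is nonexpansive in the state, globally $L$-Lipschitz in the input, and optimal up to universal constants at all inputs simultaneously. Its contraction gap has the best possible order $\min\{1,L/\kappa(\vx)\}$, where $\kappa(\vx)$ is the steepest chord slope of the target at $\vx$. We also obtain upper and lower bounds of the same form for the progress per iteration at every error level. No constant depends on the dimensions.

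It follows that the maps represented by such operators are exactly the continuous maps, and that a bounded target is $\alpha$-H\"older if and only if it can be computed with error $O(t^{-\alpha/(1-\alpha)})$ after $t$ iterations. For locally Lipschitz targets we recover the earlier representation theorem with rates, and the number of iterations can be exponentially smaller than for the earlier construction.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An \emph{implicit model} describes a target map $\cF$ through an equation. It stores an operator $\cG$ with $\cG(\cF(\vx),\vx)=\cF(\vx)$ \cite{bai,elghaoui}, and on an input $\vx$ it runs the Picard iteration
\begin{equation}\label{eq:picard}
\vy_{t+1}=\cG(\vy_t,\vx),\qquad t=0,1,2,\dots
\end{equation}
The number of iterations is the model's \emph{test-time compute}. Spending more of it improves accuracy in applications that range from imaging \cite{gilton} to language modeling \cite{geiping}, although the operator stays the same.

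Liu, Ding, Osher and Yin \cite{ldoy} gave a function-space explanation. They call $\cG$ \emph{regular} if it is Lipschitz in $\vx$, with a constant that may grow linearly in $\|\vy\|$, and contractive in $\vy$, with a modulus that depends continuously on $\vx$. Their main result \cite[Theorems 2.4 and 2.5]{ldoy} identifies the fixed-point maps of regular operators with the locally Lipschitz maps. The operator they construct is
\begin{equation}\label{eq:affine}
\cG(\vy,\vx)=(1-\eta(\vx))\,\vy+\eta(\vx)\,\cF(\vx),
\end{equation}
where $\eta(\vx)$ is small enough to cancel the steepness of $\cF$. A small $\eta$ makes the iteration slow, and the theorem does not measure this cost. Two questions remain. \textbf{(Q1)} \emph{How many iterations does a given target need at a given input, and can one operator be near-optimal at all inputs and all accuracies?} \textbf{(Q2)} \emph{Which targets become representable if contraction is relaxed to nonexpansiveness with a unique fixed point?}

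To our knowledge, later work has not answered these questions. It extends the viewpoint of \cite{ldoy} to set-valued targets \cite{jore}, designs contracting architectures with locally Lipschitz equilibria \cite{gokhale}, and finds minimax rates for looped ReLU networks without stability constraints \cite{liang}. Appendix~\ref{app:context} discusses this literature and the sources of our tools. We stay in the nonparametric setting of \cite{ldoy} and prove the following.
\begin{itemize}[leftmargin=5mm]
\item \textbf{Optimal rates.} Given a Lipschitz budget in the input, we determine the best contraction gap and the best progress per iteration, up to universal constants. One operator attains both at every input. For scalar outputs we determine the gap exactly.
\item \textbf{A larger expressive boundary.} Globally Lipschitz operators that are nonexpansive in the state and have unique fixed points represent exactly the continuous maps.
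\item \textbf{Rates for regular operators.} We strengthen the representation theorem of \cite{ldoy} inside its own operator class. For $\cF(x)=x\ln(1/x)$, halving the error takes $O(\ln(1/x))$ iterations, while every regular operator of the form \eqref{eq:affine} takes $\Omega(1/x)$.
\end{itemize}

\section{Main Results}\label{sec:main}

Throughout, $\sX\subset\sR^d$ is an arbitrary nonempty set, $\cF:\sX\to\sR^n$ is a map, norms are Euclidean, and $\sB(\vy,R)$ is a closed ball. We write $\Lip$ for the least Lipschitz constant. For sets of nonnegative numbers, $\inf\varnothing=\infty$ and $\sup\varnothing=0$. Also $1/0=\infty$ and $1/\infty=0$.

\textbf{An illustrative example.} The map $\cF(x)=\sqrt x$ on $[0,1]$ is not locally Lipschitz at $0$, so no regular operator represents it. Let $\sigma(y)=y|y|$ for $|y|\le1$ and $\sigma(y)=2y-\operatorname{sign}y$ otherwise, and put
\[
\cG(y,x)=y-\tfrac12\big(\sigma(y)-x\big).
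\]
This operator is nonexpansive in $y$ and $\frac12$-Lipschitz in $x$, and its only fixed point is $\sqrt x$. At $x=0$ it reduces an error $s\in(0,1]$ by $s^2/2$. No operator that is $\frac12$-Lipschitz in $x$ and has the same fixed points can do better. The state $y=s$ is at rest for the input $s^2$, so it moves by at most $s^2/2$ for the input $0$.

The example suggests that progress at error level $s$ is limited by the distance to an input whose answer differs by $s$. We show that, up to constants, there is no other obstruction.

\begin{definition}[Operators]\label{def:op}
Let $L>0$ and $\cG:\sR^n\times\sX\to\sR^n$. We call $\cG$ \emph{$L$-stable} if
\begin{equation}\label{eq:stable}
\|\cG(\vy,\vx)-\cG(\vy',\vx')\|\le\|\vy-\vy'\|+L\|\vx-\vx'\|\quad\text{for all }\vy,\vy',\vx,\vx'.
\end{equation}
Following \cite{ldoy}, we call it \emph{$L$-regular} if $\Lip(\cG(\vy,\cdot))\le L(1+\|\vy\|)$ for all $\vy$, and $\Lip(\cG(\cdot,\vx))\le\mu(\vx)$ for a continuous $\mu:\sX\to(0,1)$. It is a \emph{gradient step} if $\cG(\vy,\vx)=\vy-\nabla_\vy E(\vy,\vx)$, where each $E(\cdot,\vx)$ is convex with $1$-Lipschitz gradient.

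The operator \emph{fixes} $\cF$ if $\cG(\cF(\vx),\vx)=\cF(\vx)$ for all $\vx$. It \emph{represents} $\cF$ if, in addition, $\cG(\cdot,\vx)$ never has another fixed point. For an operator that fixes $\cF$, the \emph{progress} at error level $s>0$ and the \emph{contraction gap} are
\[
\Pi_\cG(\vx,s):=s-\sup_{\|\vy-\cF(\vx)\|=s}\|\cG(\vy,\vx)-\cF(\vx)\|,\qquad
\gamma_\cG(\vx):=1-\Lip(\cG(\cdot,\vx)).
\]
\end{definition}

Stability asks for more than regularity in the input, since the constant may not grow with $\|\vy\|$. It asks for less in the state. We treat both classes.

\begin{definition}[Sensitivity of the target]\label{def:sens}
For $\vx\in\sX$, $s>0$ and $R\in(0,\infty]$, let
\begin{align*}
\rho(\vx,s)&:=\inf\big\{\|\vx'-\vx\|:\ \vx'\in\sX,\ \|\cF(\vx')-\cF(\vx)\|\ge s\big\},\\
\kappa_R(\vx)&:=\sup_{\vx'\in\sX\setminus\{\vx\}}\frac{\min\{R,\|\cF(\vx')-\cF(\vx)\|\}}{\|\vx'-\vx\|},\qquad \kappa:=\kappa_\infty .
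\end{align*}
\end{definition}

The function $\rho(\vx,\cdot)$ is nondecreasing. It is everywhere positive exactly when $\cF$ is continuous at $\vx$. The definitions also give
\begin{equation}\label{eq:rho-kappa}
\rho(\vx,s)\ge s/\kappa_R(\vx)\qquad\text{for }0<s\le R .
\end{equation}
Our two main theorems assume nothing about $\cF$. We fix $c:=10^{-7}$, a value that we have not optimized.

\begin{theorem}[Sufficiency]\label{thm:suff}
For every $\cF:\sX\to\sR^n$ and $L>0$, there is an $L$-stable gradient step $\cG$ that fixes $\cF$ and has the following properties at every $\vx\in\sX$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=9mm]
\item $\Pi_\cG(\vx,s)\ge c\min\{s,\,L\rho(\vx,s/32)\}$ for all $s>0$.
\item $\gamma_\cG(\vx)\ge c\min\{1,\,L/\kappa(\vx)\}$. Moreover, for $1\le R<\infty$, the Lipschitz constant of $\cG(\cdot,\vx)$ on $\sB(\cF(\vx),R)$ is at most $1-c\min\{1,L/\kappa_R(\vx)\}/\log_2^2(2R)$.
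\item If $\cF$ is continuous at $\vx$, then $\cF(\vx)$ is the only fixed point of $\cG(\cdot,\vx)$, and \eqref{eq:picard} converges to it, uniformly over bounded sets of initial states.
\end{enumerate}
\end{theorem}

\begin{theorem}[Necessity]\label{thm:nec}
Every $L$-stable operator $\cG$ that fixes $\cF$ has the following properties at every $\vx\in\sX$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=9mm]
\item $\Pi_\cG(\vx,s)\le\min\{s,\,L\rho(\vx,s)\}$ for all $s>0$.
\item $\gamma_\cG(\vx)\le\min\{1,\,L/\kappa(\vx)\}$.
\item If $\cF(\vx)$ is the only fixed point of $\cG(\cdot,\vx)$, then $\cF$ is continuous at $\vx$.
\end{enumerate}
\end{theorem}

The results of this section are proved in Appendix~\ref{app:main}. Parts (iii) answer (Q2): \textbf{a map is represented by a stable operator if and only if it is continuous.} Parts (i) and (ii) answer (Q1). A competing operator may be tailored to one input and need not be a gradient step, yet its gap at that input exceeds ours by at most a universal factor.

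Theorem~\ref{thm:nec} is elementary, and its part (ii) is the classical sensitivity estimate for contractions (cf.\ \cite[Theorem 1A.4]{dontchev}). The main work is to attain these bounds simultaneously and without a loss in $d$ or $n$. For scalar outputs the gap can be attained exactly.

\begin{theorem}[Exact gap]\label{thm:scalar}
If $n=1$, then for every $\cF$ and $L>0$ there is an $L$-stable operator $\cG$ that fixes $\cF$ and satisfies $\gamma_\cG(\vx)=\min\{1,L/\kappa(\vx)\}$ for all $\vx\in\sX$.
\end{theorem}

The next result contains \cite[Theorem 2.4]{ldoy}. It also compares the operator with every other regular operator for the same target.

\begin{theorem}[Regular operators]\label{thm:reg}
There is a universal constant $c'>0$ with the following property. Let $\cF$ be locally Lipschitz, $L>0$, and $M(\vx):=1+\|\cF(\vx)\|$. Then some $L$-regular gradient step $\cG$ represents $\cF$ and satisfies, for every $\vx\in\sX$ and every $L$-regular $\cG'$ that represents $\cF$:
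\begin{enumerate}[label=\textup{(\roman*)},leftmargin=9mm]
\item For $0<s\le\min\{1,L\rho(\vx,1/2)\}$,
\[
\Pi_\cG(\vx,s)\ge c'\min\{s,\,LM(\vx)\rho(\vx,s/32)\},\qquad
\Pi_{\cG'}(\vx,s)\le\min\{s,\,2LM(\vx)\rho(\vx,s)\}.
\]
\item $\gamma_\cG(\vx)\ge c'\,\gamma_{\cG'}(\vx)\big/\big(M(\vx)\log_2^2(2M(\vx))\big)$.
\end{enumerate}
\end{theorem}

For targets with values in the unit ball, the gap is therefore optimal among regular operators up to a universal factor. For general targets, the bounds on progress near the equilibrium still match, while our bound on the global gap loses a factor that depends on $\|\cF(\vx)\|$.

\textbf{How many iterations are needed?} For $0<\epsilon<R$, let $N_\cG(\vx,R,\epsilon)$ be the least $t$ such that $\|\vy_t-\cF(\vx)\|\le\epsilon$ for all $\vy_0\in\sB(\cF(\vx),R)$, or $\infty$ if there is none.

\begin{corollary}[Test-time scaling law]\label{cor:law}
Let $\cG$ be the operator of Theorem~\ref{thm:suff}, and let $\cG'$ be any $L$-stable operator that fixes $\cF$. For all $\vx\in\sX$ and $0<\epsilon<R$,
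\begin{equation}\label{eq:law}
N_\cG(\vx,R,\epsilon)\le\left\lceil\frac1c\int_\epsilon^R\frac{\mathrm ds}{\min\{s,L\rho(\vx,s/32)\}}\right\rceil,
\qquad
N_{\cG'}(\vx,R,\epsilon)\ge\sup_{\epsilon<s\le R}\frac{s-\epsilon}{L\rho(\vx,s)} .
\end{equation}
In particular, $N_\cG(\vx,R,\epsilon)\le\big\lceil\frac{64}{c}\ln(R/\epsilon)\,N_{\cG'}(\vx,R,\epsilon/64)\big\rceil$.
\end{corollary}

An integral of this form is also a lower bound for some targets (Remark~\ref{rem:integral}). Appendix~\ref{app:variant} gives a similar comparison with models that have latent states, untied layers and a fixed initial state.

\textbf{Infinite dimensions.} The proofs apply unchanged when $\sR^d$ and $\sR^n$ are replaced by real Hilbert spaces, so solution operators on function spaces need no discretization. The one exception is Theorem~\ref{thm:nec}(iii), which uses compactness of spheres. In a Hilbert space, continuity at $\vx$ follows instead from convergence that is uniform over bounded sets of initial states, by \eqref{eq:multistep} below.

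\textbf{Insights for practitioners.} Liu et al.\ argue that the contraction modulus should adapt to the input. Our results add that the step size should also adapt to the current error. Far from equilibrium, only the coarse behavior of the target limits the speed. The update \eqref{eq:affine} cannot exploit this, because it removes the same fraction of the error at every level.

\section{Case Studies}\label{sec:cases}

We evaluate the bounds for three kinds of targets. The two theorems of this section are proved in Appendix~\ref{app:cases}.

\subsection{Case Study 1: The Entropy Function}
The first target is bounded and locally Lipschitz, so it lies within the scope of \cite{ldoy}. It shows that no choice of $\eta$ in \eqref{eq:affine} can give our rates.

\begin{theorem}\label{thm:entropy}
Let $\cF(x)=x\ln(1/x)$ on $(0,1/e]$. Some regular, $1$-stable operator represents $\cF$ and halves every error at $x$ within $\lceil\ln(1/x)\rceil$ iterations. Every $K$-regular operator that is affine in $y$ and represents $\cF$ needs at least $1/(2Kx)$ iterations to halve any nonzero error at $x$.
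\end{theorem}

\subsection{Case Study 2: H\"older Targets and Inverse Problems}
Below the Lipschitz class, the attainable rate of test-time scaling characterizes the smoothness of the target.

\begin{theorem}\label{thm:holder}
Let $\|\cF\|\le R$ on $\sX$, $0<\alpha<1$, $\nu:=\alpha/(1-\alpha)$ and $\vy_0=\vzero$. If $\|\cF(\vx)-\cF(\vx')\|\le H\|\vx-\vx'\|^\alpha$ for all $\vx,\vx'$, then the operator of Theorem~\ref{thm:suff} satisfies
\[
\sup_{\vx\in\sX}\|\vy_t(\vx)-\cF(\vx)\|\le\max\Big\{Re^{-ct/2},\ (32H)^{1+\nu}\Big(\frac{2\nu}{cLt}\Big)^{\nu}\Big\}\qquad(t\ge1).
\]
Conversely, if some stable operator has uniform error $O(t^{-\nu})$, then $\cF$ is $\alpha$-H\"older.
\end{theorem}

For example, let $\cT$ be a continuous, possibly nonlinear forward map that is injective on a compact set $\sM$ of signals. Reconstruction from exact data is the map $\cF=\cT^{-1}$ on $\cT(\sM)$. It is continuous, so a stable operator represents it, with no manifold or bi-Lipschitz assumption. If $\|\vy-\vy'\|\le H\|\cT\vy-\cT\vy'\|^\alpha$ on $\sM$, then Theorem~\ref{thm:holder} gives a rate in which the number of pixels does not appear.

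\subsection{Case Study 3: Linear Programming}
Fix a polytope of diameter $D>0$, and let $D_0$ be the least distance between two of its vertices. Let $\sX$ consist of the cost vectors with a unique minimizer over the polytope, and let $\cF(\vx)$ be that minimizer. The margin
$\mar(\vx):=\inf\{\|\vx'-\vx\|:\cF(\vx')\ne\cF(\vx)\}$
is positive. We have $\rho(\vx,s)\ge\mar(\vx)$, with equality for $s\le D_0$. For $\epsilon\le D_0/2$, Corollary~\ref{cor:law} gives
\[
N_\cG(\vx,D,\epsilon)\le\left\lceil\frac1c\Big(\frac{D}{L\mar(\vx)}+\ln\frac D\epsilon\Big)\right\rceil,
\qquad
N_{\cG'}(\vx,D,\epsilon)\ge\frac{D_0}{2L\mar(\vx)} .
\]
A cost proportional to the inverse margin is thus unavoidable, and high accuracy adds only a logarithmic term to it.

\section{Conclusions}

The function $\rho$ governs both which targets a stable implicit model can represent and how fast the model can reach them. One gradient step on a convex energy attains the resulting bounds at all inputs and error levels, in every dimension.

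As in \cite{ldoy}, the operator depends on the target, and we make no claim about its parameter count or about training. Our lower bounds concern the iteration \eqref{eq:picard} and the stable schemes of Appendix~\ref{app:variant}. They do not cover general root-finding solvers. We do not know the best constant for $n\ge2$, or whether the dependence on $M(\vx)$ in Theorem~\ref{thm:reg}(ii) can be removed.

\appendix

\section{Proofs of main results}\label{app:main}

The idea is to replace the target by a family of smoothed targets $\cF_j$, one for each accuracy $2^j$. Each $\cF_j$ attracts the state with a bounded force, which switches off once the state is within $O(2^j)$ of it. The strengths of the forces telescope, and their total at error level $s$ is governed by $\rho(\vx,s)$. The forces from scales far below $s$ point in almost the same direction. Summation by parts uses this to keep the Lipschitz constant in $\vx$ bounded, although infinitely many scales are active.

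We use three classical facts about real Hilbert spaces.
\begin{itemize}[leftmargin=5mm]
\item A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant \cite{kirszbraun,valentine}.
\item The kernel $e^{-\tau\|\vx-\vx'\|^2}$ is positive semidefinite for each $\tau>0$ \cite{schoenberg}.
\item If $\cV$ is the gradient of a convex function and is $1$-Lipschitz, then $\|\cV(\vy)-\cV(\vy')\|^2\le\langle\cV(\vy)-\cV(\vy'),\vy-\vy'\rangle$ \cite{bh}.
\end{itemize}
Expanding a square, and using the last fact and $\sqrt{a^2-b}\le a-b/(2a)$, we get for $\vy\neq\vy'$
\begin{equation}\label{eq:bh}
\big\|(\vy-\cV(\vy))-(\vy'-\cV(\vy'))\big\|\le\|\vy-\vy'\|-\frac{\langle\cV(\vy)-\cV(\vy'),\vy-\vy'\rangle}{2\|\vy-\vy'\|}.
\end{equation}
We call $\cV$ \emph{$\sigma$-strongly monotone} on a set if the inner product in \eqref{eq:bh} is at least $\sigma\|\vy-\vy'\|^2$ for all $\vy,\vy'$ in that set.

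\subsection{Proof of sufficiency}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Rescaling the input by $L$ multiplies $\rho$ by $L$ and divides $\kappa_R$ by $L$. We may therefore assume $L=1$. Write $h_j:=2^j$ for $j\in\sZ$.

\textbf{Step 1: Radii and smoothed targets.} Define
\[
r_j(\vx):=\min\Big\{h_j,\ \inf\big\{\max(\|\vx-\vu\|,\|\vx-\vv\|):\ \vu,\vv\in\sX,\ \|\cF(\vu)-\cF(\vv)\|\ge h_j\big\}\Big\}.
\]
Each $r_j$ is $1$-Lipschitz, and $r_j\le r_{j+1}$. Moreover,
\begin{equation}\label{eq:r}
\min\{h_j,\rho(\vx,h_j/2)\}\le r_j(\vx)\le\rho(\vx,h_j).
\end{equation}
For the upper bound, take $\vu=\vx$. For the lower bound, note that one of $\cF(\vu),\cF(\vv)$ is at distance at least $h_j/2$ from $\cF(\vx)$.

By \eqref{eq:r}, $\|\vx-\vx'\|<r_j(\vx)$ implies $\|\cF(\vx)-\cF(\vx')\|<h_j$. Let $\cF_j$ be the map given by Lemma~\ref{lem:smooth} on the set $\{r_j>0\}$, with $h=h_j$ and $r=r_j$. Put $\cF_j:=\cF$ elsewhere. Then
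\begin{equation}\label{eq:close}
\|\cF_j(\vx)-\cF(\vx)\|\le2h_j\qquad\text{for all }\vx\in\sX .
\end{equation}
If $\|\vx-\vx'\|<r_j(\vx)/8$, then both points lie in $\{r_j>0\}$, and hence
\begin{equation}\label{eq:local}
\|\cF_j(\vx)-\cF_j(\vx')\|\le\frac{23h_j}{r_j(\vx)}\|\vx-\vx'\|,\qquad \|\cF_j(\vx')-\cF(\vx)\|\le3h_j .
\end{equation}

\textbf{Step 2: The force field.} With $\xi_+:=\max\{\xi,0\}$ and $\psi(\vzero):=\vzero$, let
\[
\phi(\xi):=\min\Big\{1,\frac{(\xi-4)_+}{16}\Big\},\qquad
\psi(\vv):=\phi(\|\vv\|)\frac{\vv}{\|\vv\|},\qquad
\psi_j(\vy,\vx):=\psi\Big(\frac{\vy-\cF_j(\vx)}{h_j}\Big).
\]
A \emph{schedule} is a family $q=(q_j)_{j\in\sZ}$ of functions $q_j:\sX\to[0,h_j]$ with $q_{j-1}\le q_j$. Its field is
\begin{equation}\label{eq:field}
\cA_q(\vy,\vx):=\sum_{j\in\sZ}\big(q_j(\vx)-q_{j-1}(\vx)\big)\,\psi_j(\vy,\vx).
\end{equation}
Theorem~\ref{thm:field}, which follows this proof, gives the properties of $\cA_q$ for every schedule.

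\textbf{Step 3: The schedule.} The choice $q_j=r_j$ would give (i). For (ii) we also need lower bounds on the increments. For $k\in\{0,1,2,\dots\}\cup\{\infty\}$, define
\[
p_{j,k}:=\inf_{i\in\sZ,\ j\le i\le k}2^{j-i}r_i\quad(j\le k),\qquad p_{j,k}:=r_k\quad(j>k).
\]
These functions are $1$-Lipschitz and nondecreasing in $j$. They satisfy $0\le p_{j,k}\le r_j$ for all $j$, and $p_{j-1,k}\le p_{j,k}/2$ for $j\le k$. Put $\theta_k:=1/((k+1)(k+2))$ for finite $k$ and $\theta_\infty:=1$, so that these weights sum to $2$. Let
\[
q_j:=\frac13\Big(r_j+\sum_{0\le k\le\infty}\theta_k\,p_{j,k}\Big).
\]
Then $q$ is a schedule, each $q_j$ is $1$-Lipschitz, and $r_j/3\le q_j\le r_j$.

Let $R\in[1,\infty]$ and $k:=\lfloor\log_2R\rfloor$, with $k=\infty$ if $R=\infty$. For $i\le k$, \eqref{eq:r} and \eqref{eq:rho-kappa} give $r_i/h_i\ge\frac12\min\{1,1/\kappa_R\}$. Hence, whenever $h_j\le R$,
\begin{equation}\label{eq:incr}
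q_j-q_{j-1}\ge\frac{\theta_k}{6}\,p_{j,k}=\frac{\theta_kh_j}{6}\inf_{j\le i\le k}\frac{r_i}{h_i}\ge\frac{\theta_kh_j}{12}\min\{1,1/\kappa_R\}.
\end{equation}

\textbf{Step 4: The operator.} Set $\lambda:=1/3200$ and
\[
\cG(\vy,\vx):=\vy-\lambda\,\cA_q(\vy,\vx).
\]
By Theorem~\ref{thm:field}(a), $\cG$ is a gradient step that fixes $\cF$. It is nonexpansive in $\vy$ by \eqref{eq:bh}. By Theorem~\ref{thm:field}(d) with all $\Lambda_j=1$, and by \eqref{eq:beta}, $\cA_q(\vy,\cdot)$ is $3200$-Lipschitz. Thus $\cG$ is $1$-stable.

For (i), let $8h_J\le s<16h_J$. By \eqref{eq:r}, $q_J(\vx)\ge\frac1{48}\min\{s,\rho(\vx,s/32)\}$. Theorem~\ref{thm:field}(b) and \eqref{eq:bh} with $\vy'=\cF(\vx)$ give
\[
\Pi_\cG(\vx,s)\ge\frac{3\lambda}{80}\,q_J(\vx)\ge\frac{\lambda}{1280}\min\{s,\rho(\vx,s/32)\},
\]
and $\lambda/1280>c$.

For (ii), \eqref{eq:incr} and Theorem~\ref{thm:field}(c) show that
\begin{equation}\label{eq:strong}
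\cA_q(\cdot,\vx)\text{ is }\tfrac{\theta_k}{576}\min\{1,1/\kappa_R(\vx)\}\text{-strongly monotone on }\sB(\cF(\vx),R).
\end{equation}
Here $\theta_\infty=1$, and $\theta_k\ge1/(2\log_2^2(2R))$ for finite $R$. Both claims follow from \eqref{eq:bh}, because $\lambda/2304>c$.

For (iii), fix $\epsilon>0$. The error never increases. While it exceeds $\epsilon$, part (i) shows that each iteration reduces it by at least $c\min\{\epsilon,\rho(\vx,\epsilon/32)\}$, which is positive by continuity. This proves the uniform convergence, and hence uniqueness of the fixed point.
\end{proof}

We now prove the result on force fields. It uses only Steps 1 and 2 above. For $s\ge0$, put $\beta_j(s):=h_j/s$ if $h_j<s$, and $\beta_j(s):=0$ otherwise. Then
\begin{equation}\label{eq:beta}
\sum_{j\in\sZ}\beta_j(s)\le2,\qquad s\sum_{j<0}\beta_j(s)\le1,\qquad\beta_{j+1}(s)\le2\beta_j(s).
\end{equation}

\begin{theorem}\label{thm:field}
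For every schedule $q$, the series \eqref{eq:field} converges. Let $\vx\in\sX$, $\vy\in\sR^n$ and $s:=\|\vy-\cF(\vx)\|$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=9mm]
\item $\cA_q(\cdot,\vx)$ is the gradient of a convex function. It is $\frac32$-Lipschitz, vanishes at $\cF(\vx)$, and has norm at most $\sup_jq_j(\vx)$.
\item If $8h_J\le s$, then $\langle\cA_q(\vy,\vx),\vy-\cF(\vx)\rangle\ge\frac3{40}\,s\,q_J(\vx)$.
\item Let $R\in(0,\infty]$. If $q_j(\vx)-q_{j-1}(\vx)\ge\sigma h_j$ whenever $h_j\le R$, then $\cA_q(\cdot,\vx)$ is $\frac\sigma{48}$-strongly monotone on $\sB(\cF(\vx),R)$.
\item Let $\vx'\in\sX$, $\delta:=\|\vx-\vx'\|$ and $s':=\|\vy-\cF(\vx')\|$. Suppose that numbers $\Lambda_j\ge0$ satisfy $q_j\le\Lambda_jr_j$ at both $\vx$ and $\vx'$, and $|q_j(\vx)-q_j(\vx')|\le\Lambda_j\delta$. Then
\[
\|\cA_q(\vy,\vx)-\cA_q(\vy,\vx')\|\le800\,\delta\sum_{j\in\sZ}\Lambda_j\big(\beta_j(s)+\beta_j(s')\big).
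\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $a_j:=q_j(\vx)-q_{j-1}(\vx)\ge0$. Since $0\le q_j\le h_j$, we have $\sum_{j\le J}a_j=q_J(\vx)\le h_J$. Put
\[
\vw:=\vy-\cF(\vx),\qquad \ve_j:=\cF(\vx)-\cF_j(\vx),\qquad \vv_j:=(\vw+\ve_j)/h_j .
\]
Then $\psi_j(\vy,\vx)=\psi(\vv_j)$, and $\|\ve_j\|\le2h_j$ by \eqref{eq:close}.

\textbf{Step 1: One scale.} The map $\psi$ is the gradient of the convex function $\Psi(\vv):=\int_0^{\|\vv\|}\phi$, and $\|\psi\|\le1$. It vanishes for $\|\vv\|\le4$ and is smooth off the spheres of radii $4$ and $20$. At $\xi=\|\vv\|>0$, its derivative is symmetric, with eigenvalue $\phi'(\xi)$ along $\vv$ and $\phi(\xi)/\xi$ on $\vv^\perp$. Both are at most $1/16$ for $\xi<20$, and at most $1/\xi$ for $\xi>20$. Therefore
\begin{equation}\label{eq:Dpsi}
0\preceq D\psi(\vv)\preceq\frac{3}{2(\|\vv\|+3)}\mI,\qquad\text{and}\qquad D\psi(\vv)\succeq\frac1{48}\mI\ \text{ if }6\le\|\vv\|\le18 .
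\end{equation}
On the ball $\sB(\vw/h_j,3)$ we have $\|\vv\|+3\ge s/h_j$. If $h_j\ge s$, we also have $\|\vv\|\le4$ there. Consequently,
\begin{equation}\label{eq:ball}
\psi\text{ is }\tfrac32\beta_j(s)\text{-Lipschitz on }\sB(\vw/h_j,3),\text{ and vanishes there if }h_j\ge s .
\end{equation}

\textbf{Step 2: Proof of (a) and (c).} The $j$th term of $\sum_ja_jh_j\Psi(\vv_j)$ is convex in $\vy$ and lies between $0$ and $a_js$. Its gradient is $a_j\psi(\vv_j)$, and both the term and its gradient vanish if $h_j\ge s$. So this series and the series \eqref{eq:field} of gradients converge uniformly on bounded sets of $\vy$. This proves (a), except for the Lipschitz bound.

Off the point $\cF(\vx)$ and countably many spheres, define $\mH(\vy):=\sum_ja_jh_j^{-1}D\psi(\vv_j)$. By \eqref{eq:ball},
\[
\sum_ja_jh_j^{-1}\|D\psi(\vv_j)\|\le\frac3{2s}\sum_{h_j<s}a_j\le\frac32 .
\]
The excluded set meets every line in a countable set. Integrating term by term gives, for $\vy\ne\vy'$,
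\[
\cA_q(\vy,\vx)-\cA_q(\vy',\vx)=\int_0^1\mH\big(\vy'+\tau(\vy-\vy')\big)(\vy-\vy')\,\mathrm d\tau ,
\]
and the Lipschitz bound follows. For (c), let $0<s\le R$ and choose $J$ with $8h_J\le s<16h_J$. Then $h_J\le R$ and $6\le\|\vv_J\|\le18$. By \eqref{eq:Dpsi}, $\mH(\vy)\succeq\frac{a_J}{48h_J}\mI\succeq\frac\sigma{48}\mI$ wherever $\mH$ is defined. The same integral formula gives (c).

\textbf{Step 3: Proof of (b).} The map $\psi$ is monotone and $\psi(\ve_j/h_j)=\vzero$, so $\langle\psi(\vv_j),\vw\rangle\ge0$ for all $j$. For $j\le J$ we have $\|\ve_j\|\le s/4$ and $\|\vv_j\|\ge6$, so
\[
\langle\psi(\vv_j),\vw\rangle\ge\phi(6)\,\frac{\langle\vw+\ve_j,\vw\rangle}{\|\vw+\ve_j\|}\ge\frac18\cdot\frac{3s^2/4}{5s/4}=\frac{3s}{40}.
\]
Multiplying by $a_j$ and summing proves (b).

\textbf{Step 4: Summation by parts.} Let $\chi_j:=\psi_j-\psi_{j+1}$. Since $\psi_j(\vy,\vx)=\vzero$ for large $j$, and $q_j\to0$ as $j\to-\infty$,
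\begin{equation}\label{eq:abel}
\cA_q(\vy,\vx)=\sum_{j\in\sZ}q_j(\vx)\chi_j(\vy,\vx).
\end{equation}
We claim that
\begin{equation}\label{eq:chi}
\|\chi_j(\vy,\vx)\|\le88\,\beta_j(s).
\end{equation}
If $s\le h_j$, then $\chi_j$ vanishes by \eqref{eq:ball}. If $h_j<s<44h_j$, use $\|\chi_j\|\le2$. If $s\ge44h_j$, then $\|\vv_j\|,\|\vv_{j+1}\|\ge20$. In that case $\psi_j$ and $\psi_{j+1}$ are the unit vectors along $\vw+\ve_j$ and $\vw+\ve_{j+1}$, and their distance is at most
\[
\frac{2\|\ve_j-\ve_{j+1}\|}{\|\vw+\ve_j\|}\le\frac{12h_j}{s-2h_j}\le24\,\beta_j(s).
\]

\textbf{Step 5: Proof of (d).} By \eqref{eq:abel}, it suffices to show that
\[
T_j:=\|q_j(\vx)\chi_j(\vy,\vx)-q_j(\vx')\chi_j(\vy,\vx')\|\le800\,\delta\Lambda_j\big(\beta_j(s)+\beta_j(s')\big).
\]
If $r_j(\vx)\le8\delta$, then $r_j(\vx')\le9\delta$. Both values of $q_j$ are then at most $9\Lambda_j\delta$, and \eqref{eq:chi} gives the bound with the constant $9\cdot88=792$.

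If $r_j(\vx)>8\delta$, then \eqref{eq:local} applies at both scales $i\in\{j,j+1\}$. It shows that $(\vy-\cF_i(\vx))/h_i$ and $(\vy-\cF_i(\vx'))/h_i$ lie in $\sB(\vw/h_i,3)$, at distance at most $23\delta/r_j(\vx)$ from each other. By \eqref{eq:ball} and \eqref{eq:beta},
\[
\|\chi_j(\vy,\vx)-\chi_j(\vy,\vx')\|\le\frac32\big(\beta_j(s)+\beta_{j+1}(s)\big)\frac{23\,\delta}{r_j(\vx)}\le\frac{104\,\delta\beta_j(s)}{r_j(\vx)} .
\]
Together with \eqref{eq:chi} at $\vx'$, this gives
\begin{align*}
T_j&\le q_j(\vx)\,\|\chi_j(\vy,\vx)-\chi_j(\vy,\vx')\|+|q_j(\vx)-q_j(\vx')|\,\|\chi_j(\vy,\vx')\|\\
&\le104\,\delta\Lambda_j\beta_j(s)+88\,\delta\Lambda_j\beta_j(s').\qedhere
\end{align*}
\end{proof}

It remains to construct the smoothed targets. The smoothing radius varies with the input, and the usual partition-of-unity argument would give constants that grow with $d$. We avoid this by encoding the radius in a Hilbertian metric.

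\begin{lemma}[Smoothing at a variable scale]\label{lem:smooth}
Let $\sT\subset\sR^d$, $h>0$, and let $r:\sT\to(0,\infty)$ be $1$-Lipschitz. Suppose that $\cF:\sT\to\sR^n$ satisfies $\|\cF(\vx)-\cF(\vx')\|\le h$ whenever $\|\vx-\vx'\|<r(\vx)$. Then there is $f:\sT\to\sR^n$ with $\|f-\cF\|\le2h$ on $\sT$ and
\[
\|f(\vx)-f(\vx')\|\le\frac{23h}{r(\vx)}\|\vx-\vx'\|\qquad\text{whenever }\|\vx-\vx'\|<r(\vx)/8 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A Hilbertian metric.} Abbreviate $r=r(\vx)$, $r'=r(\vx')$ and $\delta=\|\vx-\vx'\|$. The kernel
\[
K(\vx,\vx'):=\frac{rr'}{r^2+r'^2+\delta^2}=\int_0^\infty\big(re^{-\tau r^2}\big)\big(r'e^{-\tau r'^2}\big)e^{-\tau\delta^2}\,\mathrm d\tau
\]
is positive semidefinite, because each integrand is. Hence $K(\vx,\vx')=\langle\Phi(\vx),\Phi(\vx')\rangle$ for a map $\Phi$ into a Hilbert space. Since $K(\vx,\vx)=1/2$, the distance $\dd(\vx,\vx'):=\|\Phi(\vx)-\Phi(\vx')\|$ satisfies
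\[
\dd(\vx,\vx')^2=\frac{(r-r')^2+\delta^2}{r^2+r'^2+\delta^2}.
\]
In particular, $\Phi$ is injective. Since $|r-r'|\le\delta$, we have $\dd\le\sqrt2\,\delta/r$. If $\delta\ge\max\{r,r'\}$, then $\dd^2\ge1/3$. The hypothesis on $\cF$ therefore gives
\begin{equation}\label{eq:osc}
\dd(\vx,\vx')\le\tfrac12\quad\Longrightarrow\quad\|\cF(\vx)-\cF(\vx')\|\le h .
\end{equation}

\textbf{Step 2: A local condition that improves itself.} Let $\sS_0\subset\sT$ be a maximal set whose pairwise $\dd$-distances are at least $1/16$. For each $\vx\in\sT$, choose $\pi(\vx)\in\sS_0$ with $\dd(\vx,\pi(\vx))<1/16$. Call a map $f:\sS\to\sR^n$ \emph{admissible} if $\sS_0\subset\sS\subset\sT$, $f=\cF$ on $\sS_0$, and
\begin{equation}\label{eq:adm}
\|f(\vu)-f(\vv)\|\le16h\,\dd(\vu,\vv)
\end{equation}
for all $\vu,\vv\in\sS$ with $\dd(\vu,\vv)\le3/16$. By \eqref{eq:osc} and the separation of $\sS_0$, the restriction of $\cF$ to $\sS_0$ is admissible.

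An admissible map also satisfies \eqref{eq:adm} when $3/16<\dd(\vu,\vv)\le6/16$. Indeed, in that case $\dd(\pi(\vu),\pi(\vv))\le1/2$, so
\begin{align*}
\|f(\vu)-f(\vv)\|&\le\|f(\vu)-f(\pi(\vu))\|+\|\cF(\pi(\vu))-\cF(\pi(\vv))\|+\|f(\pi(\vv))-f(\vv)\|\\
&\le3h<16h\,\dd(\vu,\vv).
\end{align*}

\textbf{Step 3: Extension.} The union of a chain of admissible maps is admissible, so Zorn's lemma gives a maximal one, $f:\sS\to\sR^n$. Suppose that $\vx\in\sT\setminus\sS$, and let $\sU:=\{\vu\in\sS:\dd(\vu,\vx)\le3/16\}$. This set contains $\pi(\vx)$ and has $\dd$-diameter at most $6/16$. By Step 2, $f\circ\Phi^{-1}$ is $16h$-Lipschitz on $\Phi(\sU)$. Kirszbraun's theorem extends it to the point $\Phi(\vx)$ with the same constant. This gives an admissible map on $\sS\cup\{\vx\}$, contrary to maximality. Hence $\sS=\sT$.

Finally, $\|f(\vx)-\cF(\vx)\|\le\|f(\vx)-f(\pi(\vx))\|+\|\cF(\pi(\vx))-\cF(\vx)\|\le2h$. If $\delta<r(\vx)/8$, then $\dd(\vx,\vx')\le\sqrt2\,\delta/r(\vx)<3/16$. So \eqref{eq:adm} applies, and $16\sqrt2<23$ gives the last claim.
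\end{proof}

\subsection{Proof of necessity}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
For $\vx'\in\sX$, write $\delta:=\|\vx'-\vx\|$ and $\Delta:=\|\cF(\vx')-\cF(\vx)\|$. The bounds $\Pi_\cG(\vx,s)\le s$ and $\gamma_\cG(\vx)\le1$ hold by definition.

(i) Suppose that $\Delta\ge s$. Put $\vu:=(\cF(\vx')-\cF(\vx))/\Delta$ and run \eqref{eq:picard} at the input $\vx$ from $\vy_0:=\cF(\vx)+s\vu$. Since $\cG(\cF(\vx'),\vx')=\cF(\vx')$, stability gives $\|\vy_{t+1}-\cF(\vx')\|\le\|\vy_t-\cF(\vx')\|+L\delta$. Thus $\|\vy_t-\cF(\vx')\|\le\Delta-s+tL\delta$, and
\begin{equation}\label{eq:inner}
\langle\vy_t-\cF(\vx),\vu\rangle=\Delta-\langle\cF(\vx')-\vy_t,\vu\rangle\ge s-tL\delta .
\end{equation}
Taking the infimum of $\delta$ over such $\vx'$, we obtain for all $t\ge1$
\begin{equation}\label{eq:multistep}
\sup_{\|\vy_0-\cF(\vx)\|=s}\|\vy_t-\cF(\vx)\|\ge s-tL\rho(\vx,s).
\end{equation}
The case $t=1$ is (i). The argument uses the bound $\Lip(\cG(\vy,\cdot))\le L$ only at the iterates, which lie in $\sB(\cF(\vx),s)$.

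(ii) Inserting $\cG(\cF(\vx'),\vx)$ between $\cG(\cF(\vx),\vx)$ and $\cG(\cF(\vx'),\vx')$ gives
\begin{equation}\label{eq:sens}
\gamma_\cG(\vx)\,\Delta\le\Lip\big(\cG(\cF(\vx'),\cdot)\big)\,\delta .
\end{equation}
The right side is at most $L\delta$. Taking the infimum of $L\delta/\Delta$ over $\vx'$ with $\Delta>0$ proves (ii).

(iii) If $\cF$ is discontinuous at $\vx$, then $\rho(\vx,s)=0$ for some $s>0$. In the setting of (i), the bound $\|\vy_1-\cF(\vx)\|\le s$ and \eqref{eq:inner} give
\[
\|\vy_1-\vy_0\|^2=\|\vy_1-\cF(\vx)-s\vu\|^2\le2s^2-2s(s-L\delta)=2sL\delta .
\]
Here $\delta$ can be arbitrarily small. So the continuous function $\vy\mapsto\|\cG(\vy,\vx)-\vy\|$ has infimum zero on the compact sphere $\|\vy-\cF(\vx)\|=s$. This sphere therefore contains a second fixed point.
\end{proof}

\subsection{Proof of the exact gap}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Put $\mu(\vz):=1-\min\{1,L/\kappa(\vz)\}$ and use the following variant of McShane's extension formula \cite{mcshane}:
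\[
\cG(y,\vx):=\inf_{\vu,\vz\in\sX}\Big\{\cF(\vu)+L\|\vu-\vz\|+L\|\vz-\vx\|+\mu(\vz)\,|y-\cF(\vu)|\Big\}.
\]
Comparing $\cF(\vx)$ and $\cF(\vu)$ with $\cF(\vz)$ gives
\[
(1-\mu(\vz))\,|\cF(\vx)-\cF(\vu)|\le L\|\vu-\vz\|+L\|\vz-\vx\| .
\]
(This is trivial if $\kappa(\vz)=\infty$.) So at $y=\cF(\vx)$ every term in the infimum is at least $\cF(\vx)$, with equality for $\vu=\vz=\vx$. Each term is $1$-Lipschitz in $y$ and $L$-Lipschitz in $\vx$. Hence $\cG$ is finite, is $L$-stable, and fixes $\cF$.

Now fix $\vx$. If $\mu(\vz)>\mu(\vx)$, replacing $\vz$ by $\vx$ does not increase the term. The infimum may thus be restricted to terms with $\mu(\vz)\le\mu(\vx)$, all of which are $\mu(\vx)$-Lipschitz in $y$. So $\gamma_\cG(\vx)\ge1-\mu(\vx)$, and Theorem~\ref{thm:nec}(ii) gives equality.
\end{proof}

\subsection{Proof for regular operators}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Again assume $L=1$, and keep the objects $r_j,\cF_j,q$ from the proof of Theorem~\ref{thm:suff}. We add two fields to $\cA_q$. Both use the extra factor $1+\|\vy\|$ that regularity allows.

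\textbf{Step 1: A stronger field near the equilibrium.} Let $m(\vx):=1+\|\cF_0(\vx)\|$. By \eqref{eq:close}, $|m-M|\le2$, so $m\ge\max\{1,M-2\}\ge M/3$. Define the schedule
\[
\hat q_j:=\min\{h_j,\ m\,r_j,\ r_0\},
\]
which equals $r_0$ for $j\ge0$. We claim that $\Lip(\cA_{\hat q}(\vy,\cdot))\le10^5(1+\|\vy\|)$.

Use the notation of Theorem~\ref{thm:field}(d). If $r_0(\vx)\le8\delta$, then Theorem~\ref{thm:field}(a) bounds the difference of the fields by $r_0(\vx)+r_0(\vx')\le17\delta$. Otherwise \eqref{eq:local} gives $|m(\vx)-m(\vx')|\le23\delta/r_0(\vx)<3$. For $j<0$ we have $r_j\le r_0$, and hence
\[
|m(\vx)r_j(\vx)-m(\vx')r_j(\vx')|\le\big(m(\vx')+23\big)\delta .
\]
We may therefore take $\Lambda_j=1$ for $j\ge0$, and $\Lambda_j=\Lambda:=\min\{m(\vx),m(\vx')\}+26$ for $j<0$. Since $m(\vx)\le3+\|\vy\|+s$, \eqref{eq:beta} gives
\[
\Lambda\sum_{j<0}\beta_j(s)\le2(29+\|\vy\|)+1\le59(1+\|\vy\|).
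\]
The same holds for $s'$. The claim follows, because $800\,(4+2\cdot59)<10^5$.

\textbf{Step 2: A field at infinity.} Let $P_k$ be the projection onto $\sB(\vzero,2^k)$, and define
\[
b_k(\vx):=\min\big\{1,\dist\big(\vx,\{\vx':\|\cF(\vx')\|>2^k\}\big)\big\},\qquad
\cB(\vy,\vx):=\sum_{k\ge1}2^{-k}b_k(\vx)\,(\vy-P_k\vy).
\]
The map $\vy\mapsto\vy-P_k\vy$ is the $1$-Lipschitz gradient of the convex function $\frac12\dist^2(\vy,\sB(\vzero,2^k))$, and its norm is at most $\|\vy\|$. So $\cB(\cdot,\vx)$ is a $1$-Lipschitz gradient of a convex function, and $\Lip(\cB(\vy,\cdot))\le\|\vy\|$. Every term vanishes at $\vy=\cF(\vx)$.

With $\lambda':=1/(2\cdot10^5)$, set
\[
\cV:=\cA_q+\cA_{\hat q}+\cB,\qquad\cG(\vy,\vx):=\vy-\lambda'\cV(\vy,\vx).
\]
This is a gradient step that fixes $\cF$ and satisfies $\Lip(\cG(\vy,\cdot))\le1+\|\vy\|$. All three summands of $\cV$ are monotone in $\vy$, so any of them may be dropped when the inner product in \eqref{eq:bh} is bounded from below.

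\textbf{Step 3: Proof of (i).} Fix $\vx$ and write $M=M(\vx)$. By \eqref{eq:r}, the hypothesis gives $s\le r_0(\vx)$. For $8h_J\le s<16h_J$, it follows that
\[
\hat q_J(\vx)=\min\{h_J,m(\vx)r_J(\vx)\}\ge\tfrac1{16}\min\{s,M\rho(\vx,s/32)\}.
\]
Theorem~\ref{thm:field}(b) and \eqref{eq:bh} give the lower bound on $\Pi_\cG$. Since $s\le1$, we have $\Lip(\cG'(\vy,\cdot))\le2M$ for $\vy\in\sB(\cF(\vx),s)$. The proof of \eqref{eq:multistep} then gives the upper bound on $\Pi_{\cG'}$.

\textbf{Step 4: Proof of (ii).} Put $g:=\min\{1,M/\kappa_M(\vx)\}$, and choose $k\ge1$ with $2M\le2^k<4M$. If $\|\cF(\vx')\|>2^k$, then $\|\cF(\vx')-\cF(\vx)\|>M$. Hence $b_k(\vx)\ge g$ by \eqref{eq:rho-kappa}. Where $\|\vy\|\ge8M$, the derivative of $\vy-P_k\vy$ is at least $\frac12\mI$. So $\cB(\cdot,\vx)$ is $g/(8M)$-strongly monotone on every segment in that region.

The ball $\sB(\vzero,8M)$ lies in $\sB(\cF(\vx),9M)$. Since $\kappa_{9M}\le9\kappa_M$, we have $\min\{1,1/\kappa_{9M}(\vx)\}\ge g/(9M)$. By \eqref{eq:strong}, $\cA_q(\cdot,\vx)$ is $\sigma$-strongly monotone on this ball, where
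\[
\sigma:=\frac{g}{9\cdot1152\,M\log_2^2(18M)}\le\frac{g}{8M}.
\]
Cut an arbitrary segment at the sphere $\|\vy\|=8M$. On each piece, the component of $\cV(\cdot,\vx)$ along the segment increases by at least $\sigma$ times the length of the piece. Thus $\cV(\cdot,\vx)$ is $\sigma$-strongly monotone on $\sR^n$, and \eqref{eq:bh} gives
\begin{equation}\label{eq:reggap}
\gamma_\cG(\vx)\ge\lambda'\sigma/2 .
\end{equation}

Inequality \eqref{eq:sens} holds for any operator that fixes $\cF$. Apply it to $\cG'$, using $1+\|\cF(\vx')\|\le2\max\{M,\Delta\}$. For $\Delta>0$ this gives $\gamma_{\cG'}(\vx)\le2M\delta/\min\{M,\Delta\}$. Hence $\gamma_{\cG'}(\vx)\le2g$. Together with \eqref{eq:reggap} and $\log_2(18M)\le5\log_2(2M)$, this proves (ii).

\textbf{Step 5: Regularity.} Suppose that $\cF$ is $K$-Lipschitz on $\sX\cap\sB(\vx_0,2a)$. For $\vx\in\sX\cap\sB(\vx_0,a)$, the quantity $M(\vx)$ is bounded and $\kappa_{M(\vx)}(\vx)\le\max\{K,M(\vx)/a\}$. By \eqref{eq:reggap}, $\gamma_\cG$ is locally bounded away from zero. Therefore
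\[
\mu(\vx):=1-\tfrac12\inf_{\vu\in\sX}\big(\gamma_\cG(\vu)+\|\vx-\vu\|\big)
\]
is continuous, takes values in $[\frac12,1)$, and is at least $\Lip(\cG(\cdot,\vx))$. So $\cG$ is $1$-regular, and it represents $\cF$ because a contraction has only one fixed point.
\end{proof}

\subsection{Proof of the scaling law}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Let $s_t:=\|\vy_t-\cF(\vx)\|$ with $s_0\le R$, and let $v(s):=c\min\{s,L\rho(\vx,s/32)\}$. The function $v$ is nondecreasing, and $s_{t+1}\le s_t-v(s_t)$ when $s_t>0$. If $v(s_t)>0$, it follows that $\int_{s_{t+1}}^{s_t}\mathrm ds/v(s)\ge1$. Summing over the steps before $t$ gives
\begin{equation}\label{eq:clock}
t\le\int_{s_t}^R\frac{\mathrm ds}{v(s)}\qquad\text{whenever }s_t>0\text{ and }v(s_t)>0 .
\end{equation}
If the integral in \eqref{eq:law} is finite, then $v>0$ on $(\epsilon,R]$. In that case $s_t>\epsilon$ forces $t<\int_\epsilon^R\mathrm ds/v(s)$, which proves the upper bound. The lower bound follows from \eqref{eq:multistep}.

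Finally, suppose that $N':=N_{\cG'}(\vx,R,\epsilon/64)\ge1$ is finite. For $s\in[\epsilon,R]$, the lower bound at level $s/32$ gives $L\rho(\vx,s/32)\ge s/(64N')$. Substituting this into the upper bound proves the last claim.
\end{proof}

\begin{remark}\label{rem:integral}
Let $\cF$ be an increasing homeomorphism of $[0,\infty)$, so that $\rho(0,s)=\cF^{-1}(s)$. Assume that $L\rho(0,s)\le s/2$ for $s\le R$. Every $L$-stable $\cG'$ that fixes $\cF$ satisfies $|\cG'(y,0)-y|\le L\rho(0,y)$ for $y>0$, because $y$ is a fixed point for the input $\cF^{-1}(y)$. The iterates at $x=0$ from $y_0=R$ therefore obey $y_t/2\le y_{t+1}\le y_t$ and $\int_{y_{t+1}}^{y_t}\mathrm ds/(L\rho(0,2s))\le1$. Hence
\[
N_{\cG'}(0,R,\epsilon)\ge\int_\epsilon^R\frac{\mathrm ds}{L\rho(0,2s)} .
\]
\end{remark}

\section{A variant architecture}\label{app:variant}

Practical models often iterate a latent state and decode it at the end. We allow in addition that the layers are untied:
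\begin{equation}\label{eq:latent}
\vz_{t+1}=\cG_t(\vz_t,\vx)\quad(0\le t<T),\qquad\hat\vy(\vx)=\cQ(\vz_T).
\end{equation}
Here $\vz_t$ lies in an arbitrary normed space, $\vz_0$ does not depend on $\vx$, each $\cG_t$ satisfies \eqref{eq:stable}, and $\cQ$ is $1$-Lipschitz. An encoder can be absorbed into the $\cG_t$. Such a model may be designed for one accuracy and need not have an equilibrium. It still gains at most a logarithmic factor over our operator.

\begin{corollary}\label{cor:latent}
Suppose that a model \eqref{eq:latent} with $T\ge1$ layers satisfies $\|\hat\vy-\cF\|\le\epsilon$ on $\sX$. Then the iterates of the operator of Theorem~\ref{thm:suff} satisfy, for all $\vx$, $\vy_0$ and $t$,
\[
\|\vy_t-\cF(\vx)\|\le\max\big\{128\,\epsilon,\ e^{-ct/(64T)}\|\vy_0-\cF(\vx)\|\big\}.
\]
\end{corollary}

\begin{proof}
By induction, $\vz_t$ is $Lt$-Lipschitz in $\vx$. Thus
\begin{equation}\label{eq:bernstein}
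\|\cF(\vx)-\cF(\vx')\|\le2\epsilon+LT\|\vx-\vx'\| .
\end{equation}
For $s>128\epsilon$, this gives $L\rho(\vx,s/32)\ge(s/32-2\epsilon)/T\ge s/(64T)$. By Theorem~\ref{thm:suff}(i), each iteration multiplies an error above $128\epsilon$ by at most $1-c/(64T)$. Since the error never increases, the claim follows.
\end{proof}

\section{Proofs for the case studies}\label{app:cases}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The target is increasing and concave, with $\cF(0^+)=0$. Hence $\kappa(x)=\cF(x)/x=\ln(1/x)\ge1$. Theorem~\ref{thm:scalar} with $L=1$ gives an operator with gap $1/\ln(1/x)$. It is regular, with $\mu(x)=\max\{\frac12,1-1/\ln(1/x)\}$. After $\lceil\ln(1/x)\rceil$ iterations, the error has been multiplied by at most $1/e$.

Now let $\cG'(y,x)=(1-\eta(x))y+b(x)$ be $K$-regular and represent $\cF$. Then $0<\eta<2$ and $b=\eta\cF$. Taking $y=0$ and letting $y\to\infty$ in the Lipschitz bound shows that $b$ and $\eta$ are both $K$-Lipschitz. Since $b(0^+)=0$, we get $b(x)\le Kx$, that is, $\eta(x)\le K/\ln(1/x)$. So $\eta(0^+)=0$, and the Lipschitz bound on $\eta$ gives $\eta(x)\le Kx$.

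Each iteration multiplies the error by $1-\eta(x)$. If $Kx\le1$, the factor after $t$ iterations is at least $1-tKx$, which proves the claim. If $Kx>1$, the claim only says that one iteration is needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
The H\"older condition gives $\rho(\vx,s)\ge(s/H)^{1/\alpha}$, and $1/\alpha=1+1/\nu$. If $s_t=\|\vy_t(\vx)-\cF(\vx)\|>0$, then \eqref{eq:clock} yields
\[
ct\le\ln\frac R{s_t}+\frac{\nu(32H)^{1/\alpha}}{L}\,s_t^{-1/\nu}.
\]
One of the two terms on the right is at least $ct/2$. Solving for $s_t$, and using $\nu/\alpha=1+\nu$, gives the stated bound.

Conversely, suppose that an $L$-stable operator has uniform error at most $Bt^{-\nu}$ for all $t\ge t_0$. For sufficiently small $\delta=\|\vx-\vx'\|\in(0,1]$, apply \eqref{eq:bernstein} with $T=\lceil\delta^{\alpha-1}\rceil\ge t_0$. This gives $\|\cF(\vx)-\cF(\vx')\|\le2(B+L)\delta^\alpha$. The remaining pairs are covered by $\|\cF\|\le R$.
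\end{proof}

\section{Broader contextual discussions}\label{app:context}

\textbf{Expressivity of implicit models.} The framework, the class of regular operators, and the idea of slowing the iteration where the target is steep are due to Liu, Ding, Osher and Yin \cite{ldoy}. Jore and Liu \cite{jore} study weight-tied dynamics for set-valued solution maps. Gokhale, Proskurnikov, Kawano and Bullo \cite{gokhale} parameterize contracting networks with input-dependent weights and bound the local Lipschitz constants of their equilibria. Such bounds pass from the operator to the target, as Theorem~\ref{thm:nec} does. Theorem~\ref{thm:suff} supplies a quantitative converse. Pethick \cite{pethick} uses nonexpansive operators in recurrent-depth models. There the input enters as the anchor of a Halpern iteration, and the limit is a nonexpansive function of that anchor.

\textbf{Targets as minimizers.} Baes, Diehl and Necoara \cite{baes} showed that continuous maps arise as solution maps of parametric convex programs. Florence et al.\ \cite{florence} represent maps with closed graph as minimizers of continuous energies. So the existence of an energy with a prescribed continuous minimizer is known. Our contribution is an energy whose \emph{gradient} is globally Lipschitz in the state and the input, and on which gradient descent attains the bounds of Theorem~\ref{thm:nec} up to universal constants.

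\textbf{Looped networks.} Zhang, Lu and Zhao \cite{zhang} approximate Lipschitz functions on $[0,1]^d$ with error $O(T^{-1/d})$ by repeating one ReLU block $T$ times. Liang and Chen \cite{liang} prove the sharp rate $(JT)^{-1/d}$ for $J$ stored blocks. These results restrict the size of a block and not its Lipschitz constants, so they measure a different resource from ours.

\textbf{Origins of the tools.} Restricting a uniformly continuous map to a net and extending it by Kirszbraun's theorem is a standard way to obtain Lipschitz approximations at a fixed scale \cite[Chapter 2]{bl}. Lemma~\ref{lem:smooth} localizes this argument to a variable scale. Its kernel is $1/(2\cosh\ell)$, where $\ell$ is the hyperbolic distance between $(\vx,r(\vx))$ and $(\vx',r(\vx'))$ in the upper half-space. Choosing a step length from the distance to a surface, here the graph of $\cF$, is the idea behind sphere tracing \cite{hart}. The converse in Theorem~\ref{thm:holder} follows the usual argument for Bernstein-type inverse theorems in approximation theory.

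\end{document}
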